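# Mixing of Markov Chains for Independent Sets on Graphs Glued along Bounded Clique Separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bezáková and Sun proved that the Glauber dynamics for the hardcore model mixes rapidly on graphs obtained by gluing cliques along separators of bounded size. We ask what happens when the cliques are replaced by other rapidly mixing graphs. Fix the fugacity $\lambda$ and a bound $b$ on the size of the cliques along which we glue. Suppose that each piece has normalized relaxation time at most $\theta$, even after individual fugacities are lowered. We show that the worst-case relaxation time of an $n$-vertex glued graph is $n^{(1+o(1))\ln\theta/\ln\ln\theta}$, as $\theta$ and $\ln n/\ln\ln\theta$ tend to infinity. The leading constant depends on neither $b$ nor $\lambda$. Pieces with polynomial relaxation time therefore give mixing time $n^{O(\log n/\log\log n)}$, and we show that split graphs glued at single vertices attain this bound. Thus gluing does not preserve rapid mixing. We then identify a stronger property that it does preserve. This yields polynomial mixing, for all fixed $b$ and $\lambda$, when each piece is claw-free, has bounded treewidth, or has bounded relaxation time.

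## 1 Introduction

The hardcore model on a graph $G$ with fugacity $\lambda>0$ gives each independent set $S$ a probability proportional to $\lambda^{|S|}$. The standard Markov chain for sampling from it is the Glauber dynamics, which inserts or deletes one vertex at a time. A basic problem is to understand which structural properties of $G$ make this chain mix in polynomial time.

For graphs of maximum degree $\Delta$, the spectral gap has optimal order when $\lambda$ is below the tree uniqueness threshold; see Chen, Feng, Yin, and Zhang [5]. Chen et al. [4] reached the same conclusion under a condition on the least eigenvalue of $G$. For arbitrary $\lambda$, rapid mixing was proved by Matthews [15] for claw-free graphs and by Dyer, Greenhill, and Müller [8] for graphs of bounded bipartite pathwidth. Graphs of bounded treewidth were treated by Bordewich and Kang [3], Eppstein and Frishberg [10], and Chen [6]. Bezáková and Sun [2] obtained a mixing time of $n^{O(\log b)}$ for chordal graphs whose minimal separators have size at most $b$. Marin [14] generalized their theorem using the tree-independence number.

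The graphs of Bezáková and Sun are built by gluing cliques, in a tree-like way, along cliques of size at most $b$. Since the dynamics is fast on a single clique, their theorem suggests a general question:

*If the Glauber dynamics mixes rapidly on each piece, does it mix rapidly on the glued graph?*

Attaching pendant edges to a vertex lowers its effective fugacity. We therefore require each piece to mix rapidly under all vertex fugacities in $[0,\lambda]$. For fixed $b$ and $\lambda$ we prove the following.

- **The cost of gluing.** If the pieces have normalized relaxation time at most $\theta$, then that of the glued graph is at most $\theta\, n^{(1+o(1))\ln\theta/\ln\ln\theta}$ as $\theta\to\infty$ (Theorem 2). If also $\ln n/\ln\ln\theta\to\infty$, the exponent is asymptotically exact, already for $b=1$ (Theorem 3).
- **Rapid mixing can be lost.** Split graphs mix rapidly, but the worst-case mixing time for split graphs glued at single vertices is $n^{\Theta(\log n/\log\log n)}$ (Theorem 4).
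- **A property that is preserved.** Suppose that on each piece, functions of $\ell$ vertices satisfy a Poincaré inequality with a constant polynomial in $\ell$. Then so do functions on the glued graph (Theorem 1). This gives mixing time $n^{O(\log 2b)}$ for any mixture of claw-free pieces, pieces of bounded treewidth, and pieces of bounded relaxation time (Corollary 3).

Cliques are claw-free, so the last result covers the class studied in [2]. It also covers graphs with no bound on the degree, the tree-independence number, or the bipartite pathwidth.

Our upper bounds recurse on balanced separators, as in [6, 10], using a projection estimate in the spirit of Jerrum, Son, Tetali, and Vigoda [12]. A direct recursion loses a factor of order $\theta$ on each of $\log_2 n$ levels. To do better, we use the fact that only a few vertices of a piece can touch large parts of the remaining graph, and we treat these vertices first. Our lower bounds use a recursive majority as a test function. Berger, Kenyon, Mossel, and Peres [1] did this for the Ising model on trees, and Restrepo et al. [16] gave a related argument for the hardcore model on trees. The new ingredient is a piece that passes almost all of its own bottleneck to the next level through single vertices.

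For approximate counting, clique separators cause no such loss. Dyer, Jerrum, Müller, and Vušković [9] used Tarjan's decomposition [18] to combine polynomial-time approximation schemes for vertex-weighted pieces into one for the whole graph. Our results measure how far the Glauber dynamics falls short of this.

## 2 Preliminaries

Fix $\lambda>0$. A vector of fugacities $(\lambda_v)_{v\in V}$ on a graph $G=(V,E)$ is *admissible* if its entries lie in $[0,\lambda]$. It defines the distribution $\mu(S)\propto\prod_{v\in S}\lambda_v$ on independent sets. If we condition on $S\cap X$ for some $X\subseteq V$, then $S\setminus X$ again has a hardcore distribution with admissible fugacities. When all fugacities equal $\lambda$ we write $\pi$ for $\mu$. We let $Z_G(x)=\sum_S x^{|S|}$, and we let $N(C)$ be the set of vertices outside $C$ with a neighbor in $C$.

**Clique separators**

For an integer $b\ge1$, a *$b$-decomposition* of $G$ is a tree decomposition in which any two adjacent bags intersect in a clique of size at most $b$. The subgraphs induced by the bags are its *pieces*. An induced subgraph of $G$ inherits a $b$-decomposition whose pieces are induced subgraphs of the original ones.

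If $A$ is a bag and $C$ is a component of $G-A$, then $N(C)$ is a clique of size at most $b$. For every $X\subseteq V$ there is a bag $A$ such that each component of $G-A$ contains at most $|X|/2$ vertices of $X$ [17]. We call such a bag *central* for $X$.

**Markov chains**

A step of the Glauber dynamics picks a uniformly random vertex $v$. With probability $1/(1+\lambda)$ it makes $v$ unoccupied. Otherwise it makes $v$ occupied, provided that no neighbor of $v$ is occupied.

For a real function $f$ on independent sets, put
$$\mathcal E_v(f)=\sum_{S\ni v}\mu(S)\bigl(f(S)-f(S-v)\bigr)^2,\qquad \mathcal E(f)=\sum_{v}\mathcal E_v(f).$$
The *(normalized) relaxation time* $\tau(G)$ is the least constant such that $\operatorname{Var}f\le\tau(G)\,\mathcal E(f)$ for all $f$ and all admissible fugacities. We define $\tau_\ell(G)$ in the same way, allowing only functions of $S\cap X$ for sets $X$ with $|X|\le\ell$. Thus $\tau_n(G)=\tau(G)$ for $n=|V|$.

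These quantities do not increase on passing to induced subgraphs. For nonempty $G$ and $\ell\ge1$ they are at least $1$, as one sees by giving one vertex a tiny fugacity and all others fugacity zero. A clique has $\tau=1$, because there $\operatorname{Var}f\le\mathbb E(f-f(\emptyset))^2=\mathcal E(f)$.

The Glauber dynamics has nonnegative eigenvalues, and its Dirichlet form is $\mathcal E(f)/(n(1+\lambda))$ with $\mu=\pi$. Let $t_{\rm mix}$ be the time needed to reach total variation distance $1/4$ from the worst start state. The standard spectral bounds [13] give, for every nonconstant $f$,
$$\Bigl(\frac{\operatorname{Var}_\pi f}{\mathcal E(f)}-1\Bigr)\ln2\;\le\;t_{\rm mix}\;\le\;O\bigl(n^2\tau(G)\bigr).\tag{1}$$

For $C\subseteq V$ let $\mathcal V_C(f)=\mathbb E[\operatorname{Var}(f\mid S\setminus C)]$. If $f$ depends on at most $\ell$ vertices of $C$, then
$$\mathcal V_C(f)\le\tau_\ell(G[C])\sum_{v\in C}\mathcal E_v(f).\tag{2}$$
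Given $S\cap X$, the configurations on the components $C$ of $G-X$ are independent. The Efron–Stein inequality therefore gives
$$\mathcal V_{V\setminus X}(f)\le\sum_C\mathcal V_C(f).\tag{3}$$
In particular, $\tau(G)$ is the maximum of $\tau$ over the components of $G$.

## 3 Upper Bounds for Graphs with Bounded Clique Separators

### 3.1 Projecting onto a set of vertices

We first bound $\tau_\ell$ in an arbitrary graph.

**Lemma 1.** *Every graph $G$ satisfies $\tau_\ell(G)\le\ell(1+\lambda)^\ell$.*

*Proof.* Let $g$ be a function of $S\cap X$, where $|X|\le\ell$, and let $\nu$ be the law of $S\cap X$. For disjoint $\sigma,\rho\subseteq X$, the injection $S\mapsto S\setminus\rho$ shows that $\nu(\sigma\cup\rho)\le\lambda^{|\rho|}\nu(\sigma)$.

Join each subset of $X$ to $\emptyset$ by deleting its vertices one at a time. A step from $\sigma$ to $\sigma-v$ is used only by supersets of $\sigma$, and these have total mass at most $(1+\lambda)^\ell\nu(\sigma)$. By the Cauchy–Schwarz inequality, $\operatorname{Var}g\le\mathbb E(g-g(\emptyset))^2\le\ell(1+\lambda)^\ell\mathcal E(g)$. $\square$

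**Lemma 2.** *Let $X\subseteq V$, $v\in X$, and $g=\mathbb E[f\mid S\cap X]$. Then*
$$\mathcal E_v(g)\le2\mathcal E_v(f)+2\lambda\min\Bigl\{\mathcal V_{V\setminus X}(f),\ \sum_{C:\,v\in N(C)}\mathcal V_C(f)\Bigr\},$$
*where $C$ ranges over the components of $G-X$.*

*Proof.* Let $\nu$ be the law of $S\cap X$, and let a subscript $\sigma$ denote conditioning on $S\cap X=\sigma$. Let $O$ be the event that $S\setminus X$ contains no neighbor of $v$.

Fix $\sigma\not\ni v$ with $\nu(\sigma+v)>0$. Then $\nu(\sigma+v)=\lambda_v\nu(\sigma)\Pr_\sigma(O)$. Moreover, the law of $S-v$ under $\Pr_{\sigma+v}$ is $\Pr_\sigma(\cdot\mid O)$. Hence
$$g(\sigma+v)-g(\sigma)=\mathbb E_{\sigma+v}[f(S)-f(S-v)]+\bigl(\mathbb E_\sigma[f\mid O]-\mathbb E_\sigma f\bigr).$$
We square this using $(x+y)^2\le2x^2+2y^2$, multiply by $\nu(\sigma+v)$, and sum over $\sigma$. By Jensen's inequality, the first term contributes at most $2\mathcal E_v(f)$.

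For the second term, let $U$ be the union of the components adjacent to $v$, and put $h=\mathbb E_\sigma[f\mid S\cap U]$. The event $O$ is determined by $S\cap U$, so
$$\Pr\nolimits_\sigma(O)\bigl(\mathbb E_\sigma[f\mid O]-\mathbb E_\sigma f\bigr)^2\le\operatorname{Var}_\sigma h.$$
We have $\operatorname{Var}_\sigma h\le\operatorname{Var}_\sigma f$. Since the components are independent under $\Pr_\sigma$, the Efron–Stein and Jensen inequalities also give
$$\operatorname{Var}_\sigma h\le\sum_{C\subseteq U}\mathbb E_\sigma\operatorname{Var}(f\mid S\setminus C).$$
Multiplying either bound by $2\lambda\nu(\sigma)$ and summing over $\sigma$ finishes the proof. $\square$

We use the two bounds of Lemma 2 separately.

**Corollary 1.** *If $\ell\ge1$ and $|X|\le\ell$, then*
$$\operatorname{Var}f\le2(1+\lambda)\,\ell\,\tau_\ell(G)\Bigl(\sum_{v\in X}\mathcal E_v(f)+\mathcal V_{V\setminus X}(f)\Bigr).$$

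*Proof.* With $g$ as in Lemma 2, we have $\operatorname{Var}f=\operatorname{Var}g+\mathcal V_{V\setminus X}(f)$ and $\operatorname{Var}g\le\tau_\ell(G)\sum_{v\in X}\mathcal E_v(g)$. Apply the first bound of the lemma and use $\tau_\ell(G)\ge1$. $\square$

**Corollary 2.** *Let $A\subseteq V$ be such that $N(C)$ is a clique for every component $C$ of $G-A$. Suppose that numbers $a_v\ge0$ satisfy $\operatorname{Var}g\le\sum_{v\in A}a_v\mathcal E_v(g)$ on $G[A]$, for all $g$ and all admissible fugacities. Then, on $G$,*
$$\operatorname{Var}f\le2\sum_{v\in A}a_v\mathcal E_v(f)+\sum_C\Bigl(1+2\lambda\sum_{v\in N(C)}a_v\Bigr)\mathcal V_C(f).\tag{4}$$

*Proof.* At most one vertex $v$ of $N(C)$ is occupied. Summing over the configurations on $C$ therefore has the following effect: it multiplies each such $\lambda_v$ by the probability that the hardcore model on $G[C]$ avoids the neighbors of $v$. So $S\cap A$ has a hardcore distribution on $G[A]$ with admissible fugacities, and the hypothesis applies to $g=\mathbb E[f\mid S\cap A]$. Now combine $\operatorname{Var}f=\operatorname{Var}g+\mathcal V_{V\setminus A}(f)$ with (3) and the second bound of Lemma 2. $\square$

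### 3.2 A property preserved by gluing

For $c\ge0$, call a graph *$c$-moderate* if $\tau_\ell\le(2\ell)^c$ for every $\ell\ge1$. Informally, a slowly relaxing function on such a graph must depend on many vertices.

**Theorem 1.** *If $G$ has a $b$-decomposition into $c$-moderate pieces, then $G$ is $\alpha$-moderate, where*
$$\alpha=4\gamma(2+\log_2b)+\log_2(2+2b\lambda),\qquad\gamma=2c+2+\log_2(1+\lambda).$$

*Proof.* Order the vertices of a bag $A$ in any way, and let $\rho(v)$ be the position of $v$. We claim that the hypothesis of Corollary 2 holds with $a_v=(2\rho(v))^{4\gamma}$.

For $j\ge0$, let $X_j$ consist of the first $\min\{|A|,2^{2^j}\}$ vertices. Apply Corollary 1 on $G[A]$ to $X_0$. Then, conditionally on $S\cap X_0$, apply it to $X_1\setminus X_0$, and continue until $A$ is exhausted. Since $2(1+\lambda)m(2m)^c\le m^\gamma$ for $m\ge2$, a vertex that first appears in $X_j$ receives a coefficient of at most
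$$\prod_{i\le j}2^{\gamma2^i}\le2^{\gamma2^{j+1}}.$$
Such a vertex has $2\rho(v)\ge2^{2^{j-1}}$, which proves the claim.

We now prove $\tau_\ell(G)\le(2\ell)^\alpha$ by induction on $\ell$, for all graphs as in the theorem. Let $f$ be a function of $S\cap X$ with $|X|\le\ell$, and let $A$ be central for $X$. For a component $C$ of $G-A$, put $\ell_C=|X\cap C|\le\ell/2$. Only vertices of $X$ and components with $\ell_C\ge1$ contribute to the two outer sums in (4). There are no such components when $\ell=1$.

For $v\in A$, let $s_v$ be the maximum of $\mathbf 1[v\in X]$ and the numbers $\ell_C$ with $v\in N(C)$. Order $A$ by decreasing $s_v$. For each integer $s\ge1$, at most $b\ell/s$ vertices have $s_v\ge s$. Hence $a_v\le(2b\ell/s_v)^{4\gamma}$ whenever $s_v\ge1$.

Note that $2^{\alpha-4\gamma}=(2b)^{4\gamma}(2+2b\lambda)$. A vertex of $X\cap A$ therefore has coefficient at most $2(2b\ell)^{4\gamma}\le(2\ell)^\alpha$ in (4). For a component with $\ell_C\ge1$, put $x=\ell/\ell_C\ge2$. Its coefficient is at most
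$$1+2b\lambda(2bx)^{4\gamma}\le x^\alpha.$$
By (2) and induction, $\mathcal V_C(f)\le(2\ell_C)^\alpha\sum_{v\in C}\mathcal E_v(f)$. Thus (4) gives $\operatorname{Var}f\le(2\ell)^\alpha\mathcal E(f)$. $\square$

Next we show that claw-free graphs are moderate. We use the canonical paths of Jerrum and Sinclair [11] and Matthews [15], but let them pause only at vertices on which the function depends. This removes the size of the graph from the congestion.

**Lemma 3.** *If $G$ is claw-free, then $\tau_\ell(G)\le2(\ell+1)(\ell+2)(2\ell+1)^4\bar\lambda^4$, where $\bar\lambda=\max\{1,\lambda\}$.*

*Proof.* Let $g$ be a function of $S\cap X$ with $|X|\le\ell$, and let $\nu$ be the law of $S\cap X$. For independent sets $I$ and $F$, the symmetric difference $D=I\oplus F$ induces a union of paths and even cycles.

Order $D$ by a fixed rule that depends only on $D$ and $X$. The components are listed one after another. Each path is listed from end to end. Each cycle is listed in cyclic order, starting in $X$ if it meets $X$.

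Let $x_1,\dots,x_r$ be the vertices of $X\cap D$ in this order. Let $D_j$ be the set of vertices preceding $x_j$. Let $Q_j$ consist of $x_j$ and, if $x_j$ lies on a cycle, the first vertex of that cycle. Put $D_0=Q_0=Q_{r+1}=\emptyset$ and $D_{r+1}=D$. Every edge between $D_j$ and $D\setminus D_j$ has an end in $Q_j$. So whenever $Q_j\subseteq Q\subseteq X\cap D$, the sets
$$S=(I\oplus D_j)\setminus Q,\qquad S'=(F\oplus D_j)\setminus Q\tag{5}$$
are independent.

Let $\sigma_j=X\cap((I\oplus D_j)\setminus Q_j)$. Then $\sigma_0=I\cap X$, $\sigma_{r+1}=F\cap X$, and $\sigma_j\oplus\sigma_{j+1}\subseteq Q_j\cup Q_{j+1}$. Walk from $\sigma_j$ to $\sigma_{j+1}$ one vertex at a time, making the deletions first. Concatenate these walks and erase loops. The resulting path has at most $4(\ell+1)$ steps. Each of its states equals $S\cap X$ for some $S$ as in (5) with $|Q|\le4$.

The data $(S,S',j,Q\cap I,Q\cap F)$ determine $D=(S\oplus S')\cup Q$. They therefore determine $D_j$, and then $I$ and $F$. Also $\mu(I)\mu(F)\le\bar\lambda^4\mu(S)\mu(S')$. There are at most $(\ell+2)(2\ell+1)^4$ choices of $(j,Q\cap I,Q\cap F)$. Hence the pairs whose path visits a given state $\sigma$ have total weight at most
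$$(\ell+2)(2\ell+1)^4\bar\lambda^4\,\nu(\sigma).$$
Finally, write $\operatorname{Var}g=\frac12\sum_{I,F}\mu(I)\mu(F)(g(I)-g(F))^2$. Apply the Cauchy–Schwarz inequality along each path, and use the last bound at the larger end of each step. $\square$

**Lemma 4.** *Graphs of treewidth at most $k$ are $c$-moderate for some $c=c(k,\lambda)$.*

*Proof.* Let $f$ be a function of $S\cap X$ with $|X|\le\ell$. By [17] there is a set $Y$ of at most $k+1$ vertices such that each component of $G-Y$ contains at most $\ell/2$ vertices of $X$. Apply Corollary 1 to $Y$, followed by Lemma 1, (3), and (2). This gives
$$\tau_\ell(G)\le\kappa\max\{1,\tau_{\lfloor\ell/2\rfloor}(G)\},\qquad\kappa=2(k+1)^2(1+\lambda)^{k+2}.$$
Since $\tau_0=0$, we obtain $\tau_\ell(G)\le\kappa^{1+\log_2\ell}=(2\ell)^{\log_2\kappa}$. $\square$

A graph with $\tau\le\theta$ is $(\log_2\theta)$-moderate. Theorem 1, Lemmas 3 and 4, and (1) now give the following.

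**Corollary 3.** *Fix $\lambda$, $k$, and $\theta$. Suppose that $G$ has $n\ge2$ vertices and a $b$-decomposition in which each piece is claw-free, has treewidth at most $k$, or has $\tau\le\theta$. Then the Glauber dynamics on $G$ has mixing time $n^{O(\log2b)}$.*

The third type includes many expanders. Suppose that the least adjacency eigenvalue $\xi$ of a piece satisfies $\lambda(-\xi-1)\le1-\delta$ for some $\delta\in(0,1)$. Then $\tau\le(1+\lambda)/\delta$, by [4, Theorem 1.9 and inequality (7)].

### 3.3 Arbitrary pieces

If we know only the relaxation time of the pieces, Lemma 1 still lets us treat a few vertices cheaply.

**Theorem 2.** *Fix $b$ and $\lambda$. If $G$ has $n$ vertices and a $b$-decomposition whose pieces have $\tau\le\theta$, then*
$$\tau(G)\le\theta\,n^{(1+o(1))\ln\theta/\ln\ln\theta}\qquad\text{as }\theta\to\infty,$$
*where the $o(1)$ term does not depend on $G$ or $n$.*

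*Proof.* Let $\ell=\lceil\ln\theta/(\ln\ln\theta)^2\rceil$ and $\kappa=2(b\ell)^2(1+\lambda)^{b\ell+1}$. Put
$$\alpha=\max\Bigl\{\frac{\ln(1+2b\lambda\kappa)}{\ln2},\ \frac{\ln(1+2b\lambda\kappa\theta)}{\ln\ell}\Bigr\}.$$
We have $\ln\kappa=O(\ell)=o(\ln\theta/\ln\ln\theta)$ and $\ln\ell\sim\ln\ln\theta$. Therefore $\alpha\sim\ln\theta/\ln\ln\theta$. We prove by induction on $n$ that $\tau(G)\le2\kappa\theta n^\alpha$. This suffices, because $2\kappa\le n^{O(\ell)}$ for $n\ge2$ and the case $n=1$ is trivial.

Let $A$ be central for $V$. Call a component of $G-A$ *large* if it has more than $n/\ell$ vertices. Let $X$ be the union of the sets $N(C)$ over large components, so that $|X|\le b\ell$. By Corollary 1, Lemma 1, and (2), all applied to $G[A]$, the hypothesis of Corollary 2 holds with $a_v=\kappa$ on $X$ and $a_v=\kappa\theta$ on $A\setminus X$.

In (4), every vertex of $A$ has coefficient at most $2\kappa\theta$. A large component has at most $n/2$ vertices and coefficient at most $1+2b\lambda\kappa\le2^\alpha$. Any other component has at most $n/\ell$ vertices and coefficient at most $1+2b\lambda\kappa\theta\le\ell^\alpha$. In both cases, (2) and induction bound the contribution of $C$ by $2\kappa\theta n^\alpha\sum_{v\in C}\mathcal E_v(f)$. $\square$

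## 4 Slow Mixing for Graphs Glued at Single Vertices

### 4.1 A recursive construction

The construction takes two graphs as input. The first is a nonempty graph $J$. The second is a bipartite graph $B$, with sides $T^+$ and $T^-$ of size $L$, that has an automorphism exchanging the sides. We call the vertices of $B$ *terminals*.

The *gadget* consists of $B$ and two copies $P,M$ of $J$. We add all edges between $P$ and $M$, between $P$ and $T^-$, and between $M$ and $T^+$. The *extended gadget* has one further vertex $r$, whose neighborhood is $P$.

Let $G_0$ be the gadget without its terminals. To form $G_h$, take a *top* gadget and, for each of its terminals $t$, a separate copy $G^t$ of $G_{h-1}$. Join $t$ to every vertex of the top set $P$ of $G^t$. Then $G_h$ has a $1$-decomposition whose pieces are induced subgraphs of the extended gadget, and
$$|V(G_h)|\le4(|V(J)|+L)(2L)^h.\tag{6}$$

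Choose $\beta\ge1$ such that $Z_B(x)\le\beta(1+x)^L$ for all $x\in[0,\lambda]$, and put
$$p=\frac{\lambda}{2+\lambda},\qquad w=Z_J(\lambda)-1,\qquad q=\frac\beta w+e^{-p^2L/64}.$$

**Lemma 5.** *If $q\le1/8$, then for every $h$ there is a function $f_h$ on the independent sets of $G_h$ such that, with all fugacities equal to $\lambda$,*
$$\frac{\operatorname{Var}f_h}{\mathcal E(f_h)}\ge\frac15(4Lq)^{-h}.$$

*Proof.* Let $\pi_h$ be the hardcore distribution on $G_h$. Define the *phase* $\chi(S)$ to be $1$ if $S$ meets the top set $P$, $-1$ if it meets the top set $M$, and $0$ otherwise. Write $S^t=S\cap V(G^t)$. Let $f_0=\chi$, and for $h\ge1$ let
$$f_h=\operatorname{sgn}Y,\qquad Y=\sum_{t\in T^-}f_{h-1}(S^t)-\sum_{t\in T^+}f_{h-1}(S^t),$$
where $\operatorname{sgn}0=0$. The graph $G_h$ has an automorphism that exchanges $P$ with $M$ and $T^+$ with $T^-$, carrying the attached copies along. It negates both $\chi$ and $f_h$. Hence $\mathbb Ef_h=0$ and $\pi_h(\chi\ne1)\ge1/2$.

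Let $h\ge1$. Given the configuration on the top gadget, the sets $S^t$ are independent. The law of $S^t$ is $\pi_{h-1}$ if $t\notin S$, and $\pi_{h-1}(\cdot\mid\chi\ne1)$ if $t\in S$. The configuration on the top gadget has a hardcore distribution in which the terminals have fugacity $x=\lambda\pi_{h-1}(\chi\neq1)\in[\lambda/2,\lambda]$. Each nonzero phase has weight $w(1+x)^L$, and phase $0$ has weight $Z_B(x)$. Thus
$$\pi_h(\chi=0)\le\beta/w.\tag{7}$$
This also holds for $h=0$, where the probability is $1/(1+2w)$.

We claim that
$$\pi_h(f_h=\chi\ne0)\ge1-q\quad(h\ge0),\qquad\pi_h(\chi Y\le2)\le q\quad(h\ge1).\tag{8}$$
For $h=0$ the first statement follows from (7). For $h\ge1$ it follows from the second. It therefore suffices to derive the second statement for $h$ from the first for $h-1$.

The first statement for $h-1$ gives $\pi_{h-1}(f_{h-1}\ne-1\mid\chi\ne1)\le2q$. Consequently,
$$\mathbb E[f_{h-1}\mid\chi\ne1]\le-1+4q\le-\tfrac12.$$
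Now condition on $\chi=1$ in $G_h$. The terminals of $T^-$ are unoccupied. Those of $T^+$ are occupied independently, each with probability $x/(1+x)\ge p$. So $Y$ is a sum of $2L$ independent variables in $[-1,1]$, and its mean is at least $pL/2$. The assumption $q\le1/8$ implies $pL/4\ge2$, and Hoeffding's inequality gives
$$\pi_h(Y\le2\mid\chi=1)\le e^{-p^2L/64}.$$
The case $\chi=-1$ is symmetric. Together with (7), this proves (8).

It remains to bound the Dirichlet form. Put
$$\partial_h=\mathbb E\bigl|\{v\in S:f_h(S)\ne f_h(S-v)\}\bigr|.$$
Deleting a vertex changes $f_0$ only if $|S|=1$, so $\partial_0\le1$. For $h\ge1$, let $Y_t$ be $Y$ without the term of $t$. If deleting $v$ changes $f_h$, then $v$ lies in some $G^t$, its deletion changes $f_{h-1}(S^t)$, and $|Y_t|\le1$.

Given the configuration on the top gadget, $S^t$ is independent of $Y_t$, and its law is pointwise at most $2\pi_{h-1}$. Also, $|Y_t|\le1$ implies $\chi Y\le2$. Hence
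$$\partial_h\le\sum_t2\partial_{h-1}\,\pi_h(|Y_t|\le1)\le4Lq\,\partial_{h-1}.$$
We conclude that $\mathcal E(f_h)\le4\partial_h\le4(4Lq)^h$, while $\operatorname{Var}f_h=\pi_h(f_h\neq0)\ge7/8$ by (8). $\square$

### 4.2 Matching the upper bound

To match Theorem 2 we need a gadget with $O(\ln\theta)$ terminals, relaxation time at most $\theta$, and $q=\theta^{-1+o(1)}$. Taking $B$ edgeless makes $\beta$ exponential in $L$, while taking it complete makes $\tau(B)$ exponential in $L$. A disjoint union of $\sqrt L$ complete bipartite graphs keeps both at $e^{O(\sqrt L)}$.

**Lemma 6.** *Let $J$ be edgeless on $s$ vertices, and let $B$ consist of $k$ disjoint copies of $K_{k,k}$. Then the extended gadget $H$ satisfies*
$$\tau(H)\le\bigl(2s+8k(1+\lambda)^{2k}\bigr)(1+\lambda)^s.\tag{9}$$

*Proof.* Fix admissible fugacities, and let $W=T^+\cup T^-\cup\{r\}$. Let $m$ be the mean of $f$ conditioned on $S\subseteq W$. Then
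$$\operatorname{Var}f\le2\,\mathbb E\bigl(f(S)-f(S\cap W)\bigr)^2+2\,\mathbb E\bigl(f(S\cap W)-m\bigr)^2.$$

For the first term, delete the at most $s$ vertices of $S\setminus W$ one at a time. A step out of a set $S'$ that meets $P$ is used only by sets $S$ with $S'\subseteq S\subseteq S'\cup P$. These have total mass at most $(1+\lambda)^s\mu(S')$. The same holds for $M$. By the Cauchy–Schwarz inequality, the first term is at most $2s(1+\lambda)^s\mathcal E(f)$.

For the second term, note that $\Pr(S\cap W=\sigma)\le2(1+\lambda)^s\mu(\sigma)$ for $\sigma\subseteq W$. The term is therefore at most
$$4(1+\lambda)^s\sum_{\sigma\subseteq W}\mu(\sigma)(f(\sigma)-m)^2\le4(1+\lambda)^s\,\tau(H[W])\,\mathcal E(f).$$
The components of $H[W]$ have at most $2k$ vertices, so $\tau(H[W])\le2k(1+\lambda)^{2k}$ by Lemma 1. $\square$

**Theorem 3.** *Fix $b\ge1$ and $\lambda>0$. Let $R(n,\theta)$ be the maximum of $\tau(G)$ over graphs with at most $n$ vertices that have a $b$-decomposition whose pieces have $\tau\le\theta$. As $\theta\to\infty$ and $\ln n/\ln\ln\theta\to\infty$,*
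$$R(n,\theta)=n^{(1+o(1))\ln\theta/\ln\ln\theta}.$$
*The lower bound is attained by bipartite graphs with a $1$-decomposition and all fugacities equal to $\lambda$. It also holds for their mixing time.*

*Proof.* The upper bound follows from Theorem 2, since in this regime the factor $\theta$ is absorbed by the $o(1)$ term.

For the lower bound, use the gadget of Lemma 6 with $k=\lceil8\sqrt{\ln\theta}/p\rceil$ and $L=k^2$. Then $e^{-p^2L/64}\le1/\theta$. Since $Z_B(x)=(2(1+x)^k-1)^k$, we may take $\beta=2^k=\theta^{o(1)}$.

Let $s$ be the largest integer for which the right side of (9) is at most $\theta$. Then $s=O(\ln\theta)$ and $w=(1+\lambda)^s-1=\theta^{1-o(1)}$. Consequently $4Lq\le\theta^{-1+o(1)}$.

Choose the largest $h$ for which the right side of (6) is at most $n$. Since $L=\Theta(\ln\theta)$, we have $h=(1-o(1))\ln n/\ln\ln\theta$. The pieces of $G_h$ are bipartite and have $\tau\le\theta$, and gluing at single vertices preserves bipartiteness. Lemma 5 gives $\operatorname{Var}f_h/\mathcal E(f_h)\ge\theta^{(1-o(1))h}$. The statement about the mixing time follows from (1). $\square$

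The pieces just used have relaxation time exponential in their own size. To answer our original question we need pieces from a rapidly mixing class. Recall that a graph is *split* if its vertices can be partitioned into a clique and an independent set.

**Theorem 4.** *Fix $b\ge1$ and $\lambda>0$.*

*(i) Let $\mathcal A$ be a class whose $m$-vertex members have $\tau$ bounded by a fixed polynomial in $m$. Every $n$-vertex graph with a $b$-decomposition into pieces from $\mathcal A$ has mixing time $n^{O(\log n/\log\log n)}$.*

*(ii) Split graphs form such a class. For infinitely many $n$ there is an $n$-vertex graph with a $1$-decomposition into split graphs whose mixing time is $n^{\Omega(\log n/\log\log n)}$.*

*Proof.* Part (i) follows from (1) and Theorem 2 with $\theta=n^c$ for a suitable constant $c$.

For (ii), apply Corollary 2 to the clique $A$ of an $m$-vertex split graph, with $a_v=1$. The components outside $A$ are single vertices, so (4) and (2) give $\tau\le2+2\lambda m$.

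Now let $B$ be edgeless, so that we may take $\beta=(1+\lambda)^L$. Let $J$ be a clique of size $\lceil e^L(1+\lambda)^L/\lambda\rceil$. The extended gadget is a split graph with clique $P\cup M$. Here $w=\lambda|V(J)|$, and so $q\le e^{-L}+e^{-p^2L/64}$.

Take $L$ large and $h=\lfloor L/\ln(2L)\rfloor$. By (6) and the size of $J$, the graph $G_h$ has $n=e^{\Theta(L)}$ vertices. Lemma 5 and (1) bound its mixing time from below by
$$e^{\Omega(L^2/\log L)}=n^{\Omega(\log n/\log\log n)}.\qquad\square$$

We remark that the graphs in Theorem 4(ii) are chordal, with large minimal separators inside their pieces. So the polynomial bound of [2] does not extend to all chordal graphs, at least from the worst start state. The drag transitions of Dyer and Greenhill [7] do not change this. Writing a drag as a deletion followed by an insertion shows that their chain has Dirichlet form at most $3\mathcal E(f)$, so our lower bounds apply to it too.

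Theorem 1 gives a sufficient condition on the pieces, and we do not know whether it is necessary. If all graphs glued from a hereditary class have polynomial relaxation time, must the members of the class be $c$-moderate for a common $c$?
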